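\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{objective}{Objective}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{SAN and SANA: A Short Proof of Linear Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Chen, Yuan, Garrigos and Gower that the Stochastic Average Newton method (SAN) and its variant SANA converge linearly. The proof rests on two estimates. First, a weighted residual bounds both the Newton direction and the distance to the solution, by one and the same calculation. Second, the expected squared length of a step bounds this residual. No pseudoinverse calculus, singular value computation or inversion theorem is needed. Under the original hypotheses, we recover the original constants and improve the rate for $n$ functions from order $n^{-3}$ to the optimal order $n^{-1}$.
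\end{abstract}

\section{Introduction}

We are interested in computing the minimizer $w^*$ of a finite sum
\begin{equation}\label{eq:problem}
f(w)=\frac1n\sum_{i=1}^n f_i(w),\qquad w\in\R^d,
\end{equation}
while reading only one $f_i$ per iteration. The incremental Newton methods of \citet{NIM} and \citet{SNM} do so by maintaining a model of the full Hessian. \citet{SAN} proposed SAN and SANA, which use only the Hessian of the sampled function. They derived them by subsampling Newton's method for the \emph{function splitting} system
\begin{equation}\label{eq:split}
\frac1n\sum_{i=1}^n\alpha_i=0,\qquad \nabla f_i(w)-\alpha_i=0\quad (i=1,\dots,n).
\end{equation}

The main result of \citet[Theorem 4.9]{SAN} is an explicit linear rate for the iterates of both methods. Their proof, the only one we know of, starts from a general theory of Sketched Newton Raphson with a Variable Metric (SNRVM), an extension of the method of \citet{SNR}. It then estimates both extreme singular values of the Jacobian of \eqref{eq:split}, and shows that the system defines a global diffeomorphism.

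\begin{objective}
Prove this theorem directly from the updates, with the same hypotheses and with constants at least as good.
\end{objective}

Our starting point is that adding the first equation of \eqref{eq:split} to the average of the others gives $\nabla f(w)=0$. As a result, the $w$-block of the Newton direction for \eqref{eq:split} is the ordinary Newton direction $\nabla^2f(w)^{-1}\nabla f(w)$. Strong convexity bounds this vector exactly as it bounds $w-w^*$, and in both cases smoothness takes care of the remaining blocks.

Several ingredients come from earlier work. The surrogate function \eqref{eq:surrogate} and its descent inequality \eqref{eq:descent} are due to \citet{SAN}. Eliminating the $\alpha_i$ is ordinary block elimination, which also underlies their factorization of the Jacobian. Reading a sketched step as a projection of the Newton direction is an idea of \citet{GR} and \citet[Lemma 4]{RSN}; see also \citet{SGN}. Comparing progress with a residual, and the residual with the error, is the pattern of error bound analyses \citep{LT} and of the randomized Kaczmarz method \citep{SV}. Short proofs for the first order methods SAG, SAGA and IAG were recently given by \citet{ZHM}.

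This paper contributes the following.
\begin{itemize}
\item A self-contained proof of the theorem from two short lemmas. The first replaces both the spectral study of the Jacobian and the global inversion. The second replaces the passage through SNRVM.
\item A rate of order $1/n$ in place of $1/n^3$, which the same proof gives with no extra work.
\item Short proofs of the two general SNRVM theorems of \citet{SAN}, although the main proof no longer needs them.
\end{itemize}

Section~\ref{sec:methods} recalls the methods and Section~\ref{sec:rates} states the results. The whole proof of the main theorem is Appendix~\ref{app:main}. For SAN and SANA we work under Assumption 4.8 of \citet{SAN}.

\begin{assumption}\label{ass:f}
Every $f_i$ is $C^2$ and $\mu_f$-strongly convex, and $\nabla f_i$ is $L_f$-Lipschitz, where $0<\mu_f\le L_f$. We set $M=\max\{1,L_f\}$.
\end{assumption}

\section{The function splitting methods SAN and SANA}\label{sec:methods}

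We write $\ip{y,y'}_W=\ip{Wy,y'}$ and $\norm{y}_W^2=\ip{y,y}_W$. Stack the variables as $x=[w;\alpha_1;\dots;\alpha_n]$. Then \eqref{eq:split} reads $F(x)=0$, where
\[
F(x)=[r_0;r_1;\dots;r_n],\qquad r_0=\frac1n\sum_{i=1}^n\alpha_i,\qquad r_i=\nabla f_i(w)-\alpha_i .
\]
Its solution is $x^*=[w^*;\nabla f_1(w^*);\dots;\nabla f_n(w^*)]$. With $H_i=\nabla^2f_i(w)$, the Jacobian $J(x)$ of $F$, written $\nabla F(x)^\top$ by \citet{SAN}, acts by
\begin{equation}\label{eq:J}
J(x)\,[u;v_1;\dots;v_n]=\Big[\frac1n\sum_{i=1}^n v_i\,;\ H_1u-v_1\,;\ \dots\,;\ H_nu-v_n\Big].
\end{equation}

Both methods start from a given $x^0$ and iterate
\[
x^{k+1}=x^k-\gamma s^k,\qquad \gamma\in(0,1].
\]
The random step $s^k$ comes with a metric $W_k$, and is of one of two kinds. Below, $r_i$ and $H_i$ are evaluated at $x^k$, and
\[
\theta=0\ \text{ for SAN},\qquad \theta=1/n\ \text{ for SANA}.
\]
\begin{itemize}
\item \emph{Averaging step:} $s^k=[0;r_0;\dots;r_0]$ and $W_k=I$.
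\item \emph{Step on $f_j$:} $W_k=\mathrm{Diag}(H_j,I,\dots,I)$ and
\begin{equation}\label{eq:step}
s^k=\big[e;\ \theta e;\ \dots;\ \underbrace{(\theta-1)e}_{\text{block of }\alpha_j};\ \dots;\ \theta e\big],
\qquad e=\big((1-\theta)I+H_j\big)^{-1}r_j .
\end{equation}
\end{itemize}

\paragraph{SAN.} With probability $\pi$ the method takes the averaging step. Otherwise it takes a step on $f_j$, with $j$ uniform in $\{1,\dots,n\}$.

\paragraph{SANA.} The method starts with $\sum_i\alpha_i^0=0$ and always takes a step on $f_j$, with $j$ uniform. The $\alpha$-blocks of \eqref{eq:step} sum to zero when $\theta=1/n$, so $r_0=0$ at every iterate.

\medskip
These are Algorithms 1 and 2 of \citet{SAN}, whose direction $d^k$ is our $-e$, with the metrics of their Appendix D.

\section{Linear convergence rates}\label{sec:rates}

\subsection{Rates for SAN and SANA}

Let $J_k=J(x^k)$. The constants of the theorem involve the surrogate function
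\begin{equation}\label{eq:surrogate}
\hat f_k(x)=\tfrac12\norm{F(x)}^2_{(J_kW_k^{-1}J_k^\top)^{\dagger}},
\qquad\text{and we set}\qquad \Phi_k=\E\big[\hat f_k(x^k)\big].
\end{equation}
The pseudoinverse in \eqref{eq:surrogate} will always be an ordinary inverse. The step size is fixed by Assumption 4.4 of \citet{SAN}.

\begin{assumption}\label{ass:L}
For some $L>0$, all $k\ge0$ and all $x$,
\[
\hat f_{k+1}(x)\le \hat f_k(x^k)+\ip{\nabla\hat f_k(x^k),x-x^k}+\tfrac L2\norm{x-x^k}_{W_k}^2 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:f} and~\ref{ass:L} hold. Run SAN with $\pi=1/(n+1)$, or SANA, using $\gamma=1/L$. Then, for all $k\ge0$,
\begin{equation}\label{eq:main}
\E\norm{w^k-w^*}^2+\sum_{i=1}^n\E\norm{\alpha_i^k-\nabla f_i(w^*)}^2\le C(1-\gamma\rho)^k,
\end{equation}
where
\[
\rho=\frac{\mu_f^2}{32\,nM^3},\qquad C=\frac{2\Phi_0}{\rho}.
\]
In particular, \eqref{eq:main} holds with the constants of \citet[Theorem 4.9]{SAN},
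\[
\rho_0=\frac{\min\{1,\mu_f^3\}}{14n^3(2+L_f^2)^2M^3},\qquad
C_0=\frac{18n^2M^2(2+L_f^2)^2}{\min\{1,\mu_f^3\}}\,\Phi_0 .
\]
\end{theorem}

Table~\ref{tab:compare} compares the two proofs. The original one pays for the squared condition number of $J(x)$, which it bounds by a quantity of order $n^2$. We avoid this factor by estimating only the sampled row, and by giving $r_0$ the weight $n$ in the residual.

\begin{table}[ht]
\centering\small
\caption{What each proof of Theorem~\ref{thm:main} uses, besides the common descent inequality.}\label{tab:compare}
\begin{tabular}{p{.19\linewidth}p{.46\linewidth}p{.25\linewidth}}
\toprule
Task & \citet[Appendices A, D, E]{SAN} & Here\\
\midrule
Analyze one step & KKT conditions to identify the methods with SNRVM, then pseudoinverse identities & One inner product (Lemma~\ref{lem:step})\\[3pt]
Bound the expected decrease & Null space lemmas and the smallest eigenvalue of an averaged pseudoinverse & $(1-\theta)I+H_j\preceq 2MI$ (same lemma)\\[3pt]
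Control the Jacobian & Triangular factorization, a characteristic polynomial, monotonicity of an auxiliary function & Strong convexity and smoothness (Lemma~\ref{lem:res})\\[3pt]
Bound $x^k-x^*$ & Global inversion, Fenchel conjugation, mean value theorem for $F^{-1}$ & The same calculation (same lemma)\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}[The order $1/n$ is optimal]
Take $n\ge3$ and $f_i(w)=\frac12\norm{w}^2$. Then $x^*=0$, $W_k=I$ and $\hat f_k(x)=\frac12\norm{x}^2$, so both assumptions hold with $\mu_f=L_f=L=1$. For either method, $\alpha_1-\alpha_2$ changes only during a step on $f_1$ or $f_2$. Hence
\[
\E\norm{x^k-x^*}^2\ge\tfrac12\,(1-2/n)^k\,\norm{\alpha_1^0-\alpha_2^0}^2 .
\]
If $\alpha_1^0\ne\alpha_2^0$, no bound of the form \eqref{eq:main} can hold with $\rho>2/n$.
\end{remark}

\subsection{Rates for SNRVM}

In this subsection $F:\R^p\to\R^m$ is any $C^1$ map, with Jacobian $J(x)$. At iteration $k$, SNRVM draws a sketching matrix and a metric $(S_k,W_k)$ from a distribution $\mathcal D_{x^k}$. It sets $x^{k+1}=x^k-\gamma s^k$, where
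\begin{equation}\label{eq:snrvm}
s^k=W_k^{-1}J_k^\top S_k\big(S_k^\top J_kW_k^{-1}J_k^\top S_k\big)^\dagger S_k^\top F(x^k)
\end{equation}
is the solution of least $W_k$-norm of $S_k^\top J_ks=S_k^\top F(x^k)$. We keep the notation \eqref{eq:surrogate}.

\begin{assumption}\label{ass:D}
For every $x$, the distribution $\mathcal D_x$ has finite support, its metrics $W$ are symmetric positive definite, and $J(x)J(x)^\top$ and $\E_{\mathcal D_x}[SS^\top]$ are invertible.
\end{assumption}

The two parts of the next result are Theorems 4.5 and 4.7 of \citet{SAN}. We prove them in Appendix~\ref{app:snrvm}. We write $\lambda_{\min}^+$ for the smallest positive eigenvalue.

\begin{theorem}\label{thm:snrvm}
Suppose that Assumptions~\ref{ass:L} and~\ref{ass:D} hold, and run SNRVM with $\gamma=1/L$. Each condition below is required almost surely, for all $k$ and all $(S,W)$ in the support of $\mathcal D_{x^k}$.
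\begin{enumerate}
\item[(i)] Let $G_k=\E_{\mathcal D_{x^k}}\big[S(S^\top J_kW^{-1}J_k^\top S)^\dagger S^\top\big]$. If $\lambda_{\min}^+(W^{-1/2}J_k^\top G_kJ_kW^{-1/2})\ge\rho>0$, then $\Phi_k\le(1-\gamma\rho)^k\Phi_0$.
\item[(ii)] Let $m=p$. Suppose that, for some positive constants, the eigenvalues of $W$ lie in $[\mu_W,L_W]$, the singular values of $J_k$ lie in $[\mu_J,L_J]$, $\norm{SS^\top}\le L_S$, and $\E_{\mathcal D_{x^k}}[SS^\top]\succeq\bar\mu_SI$. Then
\[
\E\norm{F(x^k)}^2\le\frac{2L_J^2}{\mu_W}\,\Phi_0\,(1-\gamma\rho)^k,
\qquad \rho=\frac{\mu_J^2}{L_J^2}\,\frac{\mu_W}{L_W}\,\frac{\bar\mu_S}{L_S}.
\]
\end{enumerate}
\end{theorem}

\section{Conclusion}

The linear convergence of SAN and SANA follows from comparing the Newton direction, the error and the sampled step with one weighted residual. Two questions are left open by this argument.
\begin{itemize}
\item We use Assumption~\ref{ass:L} only at $x=x^{k+1}$ and only in expectation, but it remains a hypothesis, as in the original theorem. Can it be replaced by a step size condition involving only $\mu_f$ and $L_f$?
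\item We chose brevity over sharpness in $\mu_f$ and $L_f$. What is the best dependence on these constants?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Sums over $i$ run from $1$ to $n$, and $\E_k$ is the expectation conditional on $x^k$. The weighted residual is
\[
R(x)=n\norm{r_0}^2+\sum_i\norm{r_i}^2 .
\]

\subsection{The residual bounds the Newton direction and the error}

\begin{lemma}\label{lem:res}
The matrix $J(x)$ is invertible. If $[u;v_1;\dots;v_n]$ is either $J(x)^{-1}F(x)$ or $x-x^*$, then
\[
M\norm{u}^2+\sum_i\norm{v_i}^2\le\frac{8M^2}{\mu_f^2}\,R(x).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:J}, the system $J(x)[u;v_1;\dots;v_n]=[b_0;\dots;b_n]$ is equivalent to
\[
v_i=H_iu-b_i,\qquad \nabla^2f(w)\,u=b_0+\frac1n\sum_ib_i .
\]
It has a unique solution, so $J(x)$ is invertible. Since $r_0+\frac1n\sum_ir_i=\nabla f(w)$, the two vectors in the statement are given by
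\begin{align*}
J(x)^{-1}F(x):&& u&=\nabla^2f(w)^{-1}\nabla f(w), & v_i+r_i&=H_iu,\\
x-x^*:&& u&=w-w^*, & v_i+r_i&=\nabla f_i(w)-\nabla f_i(w^*).
\end{align*}
In both cases strong convexity gives $\mu_f\norm{u}\le\norm{\nabla f(w)}$, and smoothness gives $\norm{v_i+r_i}\le M\norm{u}$. Therefore
\[
n\mu_f^2\norm{u}^2\le n\Big\lVert r_0+\frac1n\sum_ir_i\Big\rVert^2\le2R(x),
\qquad
\sum_i\norm{v_i}^2\le2nM^2\norm{u}^2+2R(x).
\]
As $M\ge1$ and $M\ge\mu_f$, we conclude that
\[
M\norm{u}^2+\sum_i\norm{v_i}^2\le3nM^2\norm{u}^2+2R(x)\le\frac{8M^2}{\mu_f^2}\,R(x).\qedhere
\]
\end{proof}

\subsection{The step bounds the residual}

\begin{lemma}\label{lem:step}
Let $z^k=J_k^{-1}F(x^k)$. For SAN with $\pi=1/(n+1)$, and for SANA,
\[
\ip{z^k,s^k}_{W_k}=\norm{s^k}_{W_k}^2
\qquad\text{and}\qquad
R(x^k)\le4nM\,\E_k\norm{s^k}_{W_k}^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:J}, the $\alpha$-blocks of $z^k$ sum to $nr_0$. So for the averaging step, both sides of the identity equal $n\norm{r_0}^2$.

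For a step on $f_j$ and any $y=[u;v_1;\dots;v_n]$, formula \eqref{eq:step} gives
\[
\ip{y,s^k}_{W_k}=\Big\langle H_ju-v_j+\theta\sum_iv_i,\ e\Big\rangle .
\]
For $y=z^k$, the vector paired with $e$ is $r_j+n\theta r_0=r_j$, because $\theta=0$ for SAN and $r_0=0$ for SANA. For $y=s^k$, it is $H_je+(1-\theta)e+\theta(n\theta-1)e=r_j$, because $\theta(n\theta-1)=0$. So both sides of the identity equal $\ip{r_j,e}$. This is at least $\norm{r_j}^2/(2M)$, since $0\prec(1-\theta)I+H_j\preceq2MI$.

Each step available to the method has probability at least $1/(2n)$, and $r_0=0$ for SANA. Hence
\[
\E_k\norm{s^k}_{W_k}^2\ge\frac1{2n}\Big(n\norm{r_0}^2+\frac1{2M}\sum_i\norm{r_i}^2\Big)\ge\frac{R(x^k)}{4nM}.\qedhere
\]
\end{proof}

\subsection{Combining the two bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $I$ and $W_k$ are at most $\mathrm{Diag}(MI,I,\dots,I)$. So the two lemmas give, with $\rho=\mu_f^2/(32nM^3)$,
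\begin{equation}\label{eq:key}
\rho\,\max\big\{\norm{z^k}_{W_k}^2,\ \norm{x^k-x^*}^2\big\}\le\E_k\norm{s^k}_{W_k}^2 .
\end{equation}
Since $J_k$ is invertible, $\hat f_k(x)=\frac12\norm{J_k^{-1}F(x)}_{W_k}^2$. Thus
\begin{equation}\label{eq:values}
\hat f_k(x^k)=\tfrac12\norm{z^k}_{W_k}^2,\qquad\nabla\hat f_k(x^k)=W_kz^k .
\end{equation}
Apply Assumption~\ref{ass:L} at $x=x^k-\gamma s^k$, with $\gamma L=1$, and use the identity of Lemma~\ref{lem:step}:
\begin{equation}\label{eq:descent}
\hat f_{k+1}(x^{k+1})\le\hat f_k(x^k)-\gamma\ip{z^k,s^k}_{W_k}+\frac\gamma2\norm{s^k}_{W_k}^2
=\hat f_k(x^k)-\frac\gamma2\norm{s^k}_{W_k}^2 .
\end{equation}
By \eqref{eq:key} and \eqref{eq:values}, $\E\norm{s^k}_{W_k}^2\ge2\rho\Phi_k$. Taking expectations in \eqref{eq:descent} therefore gives $\Phi_{k+1}\le(1-\gamma\rho)\Phi_k$, where $\gamma\rho\le1/32$. The same identity and Cauchy--Schwarz give $\norm{s^k}_{W_k}\le\norm{z^k}_{W_k}$. Using \eqref{eq:key} once more,
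\[
\rho\,\E\norm{x^k-x^*}^2\le\E\norm{s^k}_{W_k}^2\le2\Phi_k\le2\Phi_0(1-\gamma\rho)^k ,
\]
which is \eqref{eq:main}.

For the original constants, note that $2+L_f^2\ge2M$ and $\min\{1,\mu_f^3\}\le\mu_f^2$. Hence
\[
\rho_0\le\frac{\mu_f^2}{56n^3M^5}\le\rho,
\qquad
C_0\ge\frac{72n^2M^4}{\mu_f^2}\,\Phi_0\ge\frac{64nM^3}{\mu_f^2}\,\Phi_0=C.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:snrvm}}\label{app:snrvm}

\begin{proof}
Now let $z^k=W_k^{-1}J_k^\top(J_kW_k^{-1}J_k^\top)^{-1}F(x^k)$. Then $J_kz^k=F(x^k)$, and \eqref{eq:values} follows directly from \eqref{eq:surrogate}. Both $z^k$ and $s^k$ solve the sketched system, and $s^k$ is its solution of least $W_k$-norm. So $\ip{z^k-s^k,s^k}_{W_k}=0$, and \eqref{eq:descent} holds again. In each case we will show that
\begin{equation}\label{eq:goal}
\rho\norm{z^k}_{W_k}^2\le\E_k\norm{s^k}_{W_k}^2 .
\end{equation}
As before, this gives $\Phi_{k+1}\le(1-\gamma\rho)\Phi_k$, and so $\Phi_k\le(1-\gamma\rho)^k\Phi_0$. (If $\gamma\rho>1$, the recursion forces every $\Phi_k$ to vanish.)

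\emph{(i)} For $b\in\R^m$, let $s(b)$ be \eqref{eq:snrvm} with $b$ in place of $F(x^k)$. The identity $A^\dagger AA^\dagger=A^\dagger$ gives $\E_k\norm{s(b)}_{W_k}^2=\ip{G_kb,b}$. If this vanishes, then $S_k^\top b=S_k^\top J_ks(b)=0$ for every draw, so $b=0$ by Assumption~\ref{ass:D}. Thus $G_k\succ0$, and with $B=W_k^{-1/2}J_k^\top$ the matrices $BG_kB^\top$ and $B$ have the same range. The vector $y=W_k^{1/2}z^k$ lies in this range and satisfies $B^\top y=F(x^k)$. Therefore
\[
\E_k\norm{s^k}_{W_k}^2=\ip{G_kF(x^k),F(x^k)}=\ip{BG_kB^\top y,y}\ge\rho\norm{y}^2=\rho\norm{z^k}_{W_k}^2 .
\]

\emph{(ii)} From $J_kz^k=F(x^k)$ and $S_k^\top J_ks^k=S_k^\top F(x^k)$ we obtain
\[
\frac{\bar\mu_S\mu_J^2}{L_W}\norm{z^k}_{W_k}^2\le\bar\mu_S\norm{F(x^k)}^2\le\E_k\norm{S_k^\top F(x^k)}^2\le\frac{L_SL_J^2}{\mu_W}\,\E_k\norm{s^k}_{W_k}^2 ,
\]
which is \eqref{eq:goal}. Finally, $\norm{F(x^k)}^2=\norm{J_kz^k}^2\le(2L_J^2/\mu_W)\,\hat f_k(x^k)$, and we take expectations.
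\end{proof}

\end{document}
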